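# Spend Rate Estimation and Pacing: A Short Proof of the End-to-End Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

A budget management system for an ad campaign typically has two stages. It learns a spend plan from historical data, and then adjusts bids online to follow that plan. Kumar, Morgenstern and Schrijvers analyzed such a system for $T$ second-price auctions divided into $E$ stationary episodes. With $n$ samples per episode, it earns a $1-\epsilon$ fraction of the hindsight optimum up to an additive $\widetilde O(\sqrt{ET})$. Here $\epsilon=\widetilde O(n^{-1/2})$ for constant prices and $\epsilon=\widetilde O(n^{-1/3})$ for stochastic prices.

We give a short proof of this theorem for the same algorithm, citing only the bounded differences inequality. It rests on two observations: 1) the estimated spend functions need to be accurate at just one deterministic point, so uniform convergence is unnecessary, and 2) after a change of variable in the analysis, one telescoping sum controls the pacing stage. The proof uses no strong convexity, higher derivatives or Lipschitz densities.

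## 1 Introduction

The value and the price of an ad impression vary over the life of a campaign, so spending a budget evenly can waste much of it. Platforms therefore use past data to decide how much to spend in each period, and leave the individual bids to a pacing algorithm.

Kumar, Morgenstern and Schrijvers [8] proved an end-to-end guarantee for this design. Their proof first approximates each episode's entire spend function, using the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality and a uniform convergence theorem for kernel density estimates [6]. It then splits the Lagrangian dual across episodes and bounds the effect of perturbing each episode's budget. Finally, it invokes the regret theorem of Balseiro and Gur [1], which assumes a smooth and strongly convex dual.

A spend plan, however, is only $E$ numbers, and the optimal plan is determined by a single multiplier $\mu^\star$. This suggests the question we answer here: *can both stages be analyzed by direct comparison with that one multiplier?*

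### 1.1 Main Contributions

We reprove the Main Theorem of [8] as Theorem 9, including its explicit value of $\epsilon$ for constant prices.

- **Estimating the Spend Plan.** In Section 3 we show that accuracy at $\mu^\star$ suffices, because the *estimated* spend functions are monotone. Concentration of one average per episode replaces both uniform convergence theorems.
- **Pacing on the Spend Plan.** In Section 4 we compare each round with the bid $v_t/(1+\mu^\star)$ and telescope a potential. This replaces the dual decomposition, the perturbation bound and the theorem of [1].
- **Weaker Assumptions.** We need only continuous spend functions and, for stochastic prices, bounded densities. The additive regret has no logarithmic factor. A smaller kernel bandwidth gives $\epsilon=\widetilde O(n^{-1/2})$ for stochastic prices as well.

### 1.2 Related Work

**Learning Spend Plans.** The model, algorithm and theorem are from [8]. So are three elementary steps that we keep: averaging differences of a common sign, padding the plan, and bounding the benchmark by weak duality. The averaging step is applied in [8] to the true spend functions, which calls for accuracy at a random multiplier. We apply it to the estimated ones.

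Jiang, Li and Zhang [7] and Balseiro et al. [2] also derive spending targets from prior information, and [2] needs only one sample per round. Their algorithms differ from that of [8] and have no hard episode budgets. They also assume that every request has a bounded reward-to-cost ratio, which can fail here because prices may be arbitrarily small.

**Analyses of Pacing.** The multiplier update is due to Balseiro and Gur [1]. The closest predecessor of Section 4 is the analysis of Balseiro, Lu and Mirrokni [3], which already avoids strong convexity for stationary inputs. We borrow their device of stopping when the budget runs low and choosing a comparison multiplier afterwards. The telescoping is the standard one for online gradient descent [11], with a Bregman divergence in place of squared distance.

The comparison multiplier in [3] is the largest reward divided by the spend rate. Similarly, Stradi et al. [10], who follow a given plan, let multipliers range up to the reciprocal of its smallest rate. In [8] the rates are learned and multipliers are capped at a preset level, so this comparison point may be out of range. Lemma 8 removes the obstacle. It expresses diminishing returns, in the spirit of the monotone bang-per-buck property of Gaitonde et al. [5]. For recent work on following a plan under adversarial inputs, see Braverman et al. [4].

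## 2 Setting and Preliminaries

A bidder with budget $B>0$ faces $T=E\tau$ auctions, grouped into $E$ episodes of $\tau$ rounds. Let $\rho=B/T$. In a round $t$ of episode $e$, the value $v_t\in[0,h]$ is drawn from $F_e$ and the price $p_t\ge0$ from $D_e$. All draws are independent. The bidder sees $v_t$ and bids $b_t$. If $b_t\ge p_t$, she pays $z_t=p_t$ and gains $u_t=v_t-p_t$. Otherwise $z_t=u_t=0$.

There are two price models. With *constant prices*, each $D_e$ is a point mass in $(0,\bar p]$. With *stochastic prices*, each $D_e$ has a density bounded by $M$.

**Definition 1 (Regret).** Let $\pi^H$ be the maximum of $\sum_t(v_t-p_t)x_t$ over $x\in[0,1]^T$ with $\sum_tp_tx_t\le B$. For a strategy $\mathcal A$ that never exceeds the budget,
$$\alpha\text{-Reg}(\mathcal A;T)=\alpha\,\mathbb E[\pi^H]-\mathbb E\Big[\sum_{t=1}^Tu_t\Big].$$

**Definition 2 (Spend and Utility Functions).** For $\mu\ge 0$, the bid $v/(1+\mu)$ in episode $e$ has expected payment and utility
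$$G_e(\mu)=\mathbb E\big[p\,\mathbf 1\{v\ge(1+\mu)p\}\big],\qquad U_e(\mu)=\mathbb E\big[(v-p)\,\mathbf 1\{v\ge(1+\mu)p\}\big].$$
Each $G_e$ is nonincreasing and at most $h/(1+\mu)$. We write $G=\frac1E\sum_eG_e$.

**Definition 3 (Optimal Spend Rates).** Let $\mu^\star=\inf\{\mu\ge0:G(\mu)\le\rho\}$. The optimal spend rate of episode $e$ is $\rho_e=G_e(\mu^\star)$. Its return per unit spent is $\kappa_e=U_e(\mu^\star)/\rho_e$, and $\kappa=\max_e\kappa_e$.

Prices are almost surely positive, so $\rho_e=0$ forces $U_e(\mu^\star)=0$. In that case we set $\kappa_e=0$.

The algorithm keeps its multiplier in an interval $[0,\bar\mu]$. We assume throughout that **$\bar\mu>\mu^\star$ and each $G_e$ is continuous on $[0,\bar\mu]$**. Continuity follows from the admissibility hypothesis of [8]. The parameter $\bar\mu$ is left unspecified there, and the theorem can fail when $\bar\mu<\mu^\star$. Appendix A explains both points. By continuity,
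$$G(\mu^\star)\le\rho,\qquad\text{with equality if }\mu^\star>0.\tag{1}$$

### 2.1 The Algorithm and an Outline of the Proof

Let $f(b,q)=q\,\mathbf 1\{0\le q\le b\}$. Let $Z$ be a random variable whose density is the kernel $K$, and assume $m_K=\mathbb E|Z|<\infty$. The exponentially decaying kernels of [8] qualify.

**Algorithm $\mathcal A$ (the end-to-end algorithm of [8]).** The parameters are a bandwidth $s>0$, a padding $\Delta>0$, a step size $\eta>0$ and the cap $\bar\mu$.

1. For each episode $e$, draw $V_1,\dots,V_n\sim F_e$ and $P_1,\dots,P_n\sim D_e$. For constant prices let $\widehat D_e=D_e$. For stochastic prices let $\widehat D_e$ be the kernel estimate, that is, the law of $P_J+sZ$ with $J$ uniform in $\{1,\dots,n\}$. Set
$$\widehat G_e(\mu)=\frac1n\sum_{i=1}^n\mathbb E_{q\sim\widehat D_e}\,f\Big(\frac{V_i}{1+\mu},q\Big),\qquad\widehat G=\frac1E\sum_e\widehat G_e.$$
2. Let $\widehat\mu=\inf\{\mu\ge0:\widehat G(\mu)\le\rho\}$. The spend plan is
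$$r_e=\rho\cdot\frac{\widehat G_e(\widehat\mu)+\Delta}{\widehat G(\widehat\mu)+\Delta}.$$
3. Start from any $\mu_1\in[0,\bar\mu]$. In a round $t$ of episode $e$, bid and update by
$$b_t=\min\Big\{\frac{v_t}{1+\mu_t},\ \tau(r_1+\dots+r_e)-\sum_{j<t}z_j\Big\},\qquad\mu_{t+1}=\operatorname{Proj}_{[0,\bar\mu]}\big(\mu_t+\eta(z_t-r_e)\big).$$

The second term in the bid is the remaining episode budget, including carry-over. It is at least $\tau r_e$ when episode $e$ begins. Since $\tau\sum_er_e=B$, the algorithm never overspends. Since $b_t\le v_t$, we always have $u_t\ge0$ and $0\le z_t\le h$.

The proof has two steps. Section 3 shows that, with high probability, $r_e\ge c\rho_e$ for every $e$ and some $c$ close to $1$. Section 4 shows that any such plan has $c$-regret $O(\sqrt{ET})$.

### 2.2 Preliminaries

We use one outside result.

**Lemma 4 (Bounded Differences [9]).** *Let $Y$ be a function of $k$ independent random variables. Suppose that changing any one of them changes $Y$ by at most $\beta$. Then, for all $x>0$,*
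$$\Pr\big[|Y-\mathbb EY|>x\big]\le2\exp\big(-2x^2/(k\beta^2)\big).$$

## 3 Estimating the Spend Rates

For $\delta\in(0,1)$, define
$$\gamma=\begin{cases}\bar p\,\sqrt{\dfrac{\log(2E/\delta)}{2n}}&\text{for constant prices,}\\[3mm] h\sqrt{\dfrac{\log(2E/\delta)}{n}}+(1+hM)\,m_K\,s&\text{for stochastic prices.}\end{cases}\tag{2}$$
The goal of this section is the following guarantee.

**Theorem 5.** *Let $\Delta\ge(E+1)\gamma$ and $\epsilon=2\Delta/\rho$. With probability at least $1-\delta$, every episode has $r_e\ge\rho_e/(1+\epsilon)$.*

We first reduce the theorem to accuracy at $\mu^\star$. Each $\widehat G_e$ is nonincreasing and left-continuous by construction.

**Lemma 6.** *Let $\Delta\ge(E+1)\gamma$. Suppose that $|\widehat G_e(\mu^\star)-\rho_e|\le\gamma$ for all $e$, and that $\widehat G$ has no jump larger than $\Delta$ at any point of $[0,\mu^\star]$. Then $r_e\ge\rho_e/(1+2\Delta/\rho)$ for all $e$.*

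*Proof.* By the formula for $r_e$, it suffices to show that
$$\text{(a)}\ \ \widehat G_e(\widehat\mu)+\Delta\ge\rho_e\qquad\text{and}\qquad\text{(b)}\ \ \widehat G(\widehat\mu)\le\rho+\Delta.$$

If $\widehat\mu\le\mu^\star$, then $\widehat G_e(\widehat\mu)\ge\widehat G_e(\mu^\star)\ge\rho_e-\gamma$, which gives (a). Since $\widehat G\le\rho$ to the right of $\widehat\mu$, the bound on jumps gives (b).

If $\widehat\mu>\mu^\star$, then left-continuity, monotonicity and (1) give
$$\rho\le\widehat G(\widehat\mu)\le\widehat G(\mu^\star)\le\rho+\gamma.$$
This implies (b). It also shows that the $E$ nonnegative numbers $\widehat G_e(\mu^\star)-\widehat G_e(\widehat\mu)$ have mean at most $\gamma$. Each is therefore at most $E\gamma$, which gives (a). ∎

It remains to verify the hypotheses of Lemma 6 in each price model.

### 3.1 Stochastic Prices

Here $\widehat D_e$ has a density, so $\widehat G$ has no jumps. The estimate
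$$\widehat G_e(\mu^\star)=\frac1{n^2}\sum_{i,j}\mathbb E_Z\,f\Big(\frac{V_i}{1+\mu^\star},\,P_j+sZ\Big)$$
depends on $2n$ samples, each of which changes it by at most $h/n$. By Lemma 4, it lies within $h\sqrt{\log(2E/\delta)/n}$ of its mean, except with probability at most $\delta/E$.

With $b=v/(1+\mu^\star)$, that mean is $\mathbb Ef(b,p+sZ)$, whereas $\rho_e=\mathbb Ef(b,p)$. To compare them, write
$$f(b,q)=\operatorname{Proj}_{[0,b]}(q)-b\,\mathbf 1\{q>b\}.$$
Shifting the price by $x$ changes the first term by at most $|x|$, and flips the indicator with probability at most $M|x|$. The two expectations thus differ by at most $(1+hM)m_Ks$. Hence $|\widehat G_e(\mu^\star)-\rho_e|\le\gamma$, except with probability at most $\delta/E$.

### 3.2 Constant Prices

Here $\widehat G_e(\mu^\star)$ is an average of $n$ independent variables in $[0,\bar p]$ with mean $\rho_e$. By Lemma 4, it lies within $\gamma$ of $\rho_e$, except with probability at most $\delta/E$.

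If the episode's price is $q$, sample $V_i$ contributes to $\widehat G_e$ a jump of size $q/n$ at $\mu=V_i/q-1$. Since $G_e$ is continuous, the law of this location has no atom in $[0,\mu^\star]$. Almost surely, then, no two of the episode's samples jump at the same point of that interval. So the jumps of $\widehat G$ there are at most $\bar p/n\le2\gamma\le\Delta$.

In either model, a union bound over the episodes and Lemma 6 prove Theorem 5. ∎

## 4 Pacing with the Estimated Spend Rates

We now fix the samples, so that the plan is deterministic. Let
$$L=\max\Big\{1,\frac{\kappa}{\bar\mu-\mu^\star}\Big\},\qquad R=\frac L2\Big(\frac{\bar\mu^2}{\eta}+\eta h^2\tau\Big).$$

**Lemma 7.** *If $c\in(0,1]$ and $r_e\ge c\rho_e$ for all $e$, then $c\text{-Reg}(\mathcal A;T)\le E(\kappa h+R)$.*

When an episode's budget runs out early, we want to credit the algorithm $\kappa_e$ for each unit it spent. The multiplier may never get that high, because $\kappa_e$ can exceed $\bar\mu$. In the analysis we therefore stretch it, using
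$$\phi_e(\mu)=\max\Big\{\mu,\ \kappa_e\,\frac{\mu-\mu^\star}{\bar\mu-\mu^\star}\Big\}.$$
This function is increasing and $L$-Lipschitz on $\mathbb R$. It satisfies $\phi_e(0)=0$ and $\phi_e(\min\{\kappa_e,\bar\mu\})=\kappa_e$. The next lemma shows that the usual Lagrangian inequality survives the stretch.

**Lemma 8.** *For all $\mu\in[0,\bar\mu]$,*
$$U_e(\mu)-\phi_e(\mu)\,G_e(\mu)\ \ge\ \rho_e\,\big(\kappa_e-\phi_e(\mu)\big)^+.$$

*Proof.* We have
$$U_e(\mu)-\mu G_e(\mu)=\mathbb E\big(v-(1+\mu)p\big)^+\ \ge\ \big(U_e(\mu^\star)-\mu\rho_e\big)^+=\rho_e(\kappa_e-\mu)^+.$$
This settles the case $\phi_e(\mu)=\mu$. Otherwise $\mu^\star<\mu<\phi_e(\mu)\le\kappa_e$. Raising the coefficient from $\mu$ to $\phi_e(\mu)$ then lowers the right side at rate $\rho_e$, and the left side at rate $G_e(\mu)\le\rho_e$. ∎

*Proof of Lemma 7.* Every feasible allocation has utility at most $\sum_t(v_t-(1+\mu^\star)p_t)^++\mu^\star B$. Taking expectations and using (1) gives
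$$\mathbb E[\pi^H]\le\tau\sum_e(\kappa_e-\mu^\star)\rho_e+\mu^\star B=\tau\sum_e\kappa_e\rho_e.$$
It therefore suffices to show that episode $e$ has expected utility at least $c\tau\kappa_e\rho_e-\kappa_eh-R$.

Number the episode's rounds $1,\dots,\tau$. Write $\phi=\phi_e$ and $a=\min\{r_e,h\}$, so that $a\ge c\rho_e$. Lemma 8, together with $x^+\ge cx$ and $\phi(\mu)\ge0$, gives
$$U_e(\mu)\ge c\kappa_e\rho_e+\phi(\mu)\big(G_e(\mu)-a\big)\qquad\text{for }\mu\in[0,\bar\mu].$$

Let $N$ be the number of rounds $t$ with $z_1+\dots+z_{t-1}\le a\tau-h$. These are the first $N$ rounds. In each of them at least $h$ of the episode budget remains, so the bid is $v_t/(1+\mu_t)$. Both $\mu_t$ and the event $\{t\le N\}$ are determined before round $t$. On that event, $u_t$ and $z_t$ therefore have conditional means $U_e(\mu_t)$ and $G_e(\mu_t)$. Later rounds have nonnegative utility, so
$$\mathbb E\sum_{t=1}^\tau u_t\ \ge\ \mathbb E\Big[cN\kappa_e\rho_e+\sum_{t\le N}\phi(\mu_t)(z_t-a)\Big].\tag{3}$$

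We bound the last sum on each sample path. Let $\nu=0$ if $N=\tau$, and $\nu=\min\{\kappa_e,\bar\mu\}$ otherwise. The potential
$$\Phi(x)=\int_\nu^x\big(\phi(y)-\phi(\nu)\big)\,dy$$
satisfies $0\le\Phi(x)\le L(x-\nu)^2/2$, and it decreases as $x$ moves toward $\nu$.

The point $\mu_{t+1}$ lies between $\nu$ and $\mu_t+\eta(z_t-a)$. If $a=r_e$, this holds because we project onto an interval containing $\nu$. If $a<r_e$, then $a=h$, so $N=\tau$ and $\nu=0$, while $0\le\mu_{t+1}\le(\mu_t+\eta(z_t-a))^+$. Since $\Phi'$ is $L$-Lipschitz and $|z_t-a|\le h$, it follows that
$$\Phi(\mu_{t+1})\le\Phi\big(\mu_t+\eta(z_t-a)\big)\le\Phi(\mu_t)+\eta\big(\phi(\mu_t)-\phi(\nu)\big)(z_t-a)+\tfrac12L\eta^2h^2.$$
Summing over $t\le N$ and dividing by $\eta$ yields
$$\sum_{t\le N}\phi(\mu_t)(z_t-a)\ \ge\ \phi(\nu)\sum_{t\le N}(z_t-a)-R\ \ge\ \kappa_e\big(a(\tau-N)-h\big)-R.$$
For the second inequality, note that $\phi(\nu)=0$ if $N=\tau$. If $N<\tau$, then $\phi(\nu)=\kappa_e$ and $\sum_{t\le N}z_t>a\tau-h$.

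Since $a\ge c\rho_e$, the bracket in (3) is at least $c\tau\kappa_e\rho_e-\kappa_eh-R$, as required. ∎

**Combining the Two Stages.** Theorem 5 supplies exactly the hypothesis of Lemma 7.

**Theorem 9 (Main Theorem).** *In the setting of Section 2, run $\mathcal A$ with $n$ samples per episode, step size $\eta=\Theta(\tau^{-1/2})$ and padding $\Delta\ge(E+1)\gamma$, where $\gamma$ is given by (2). Let $\epsilon=2\Delta T/B$. With probability at least $1-\delta$ over the samples,*
$$(1-\epsilon)\text{-Reg}(\mathcal A;T)\ \le\ E\kappa h+\frac L2\Big(\frac{E\bar\mu^2}{\eta}+\eta h^2T\Big)=O\big(\sqrt{ET}\big).$$
*In particular, $\Delta=(E+1)\gamma$ gives the following.*

- *For constant prices,*
$$\epsilon=\frac{(E+1)\,\bar p\,T}{B}\sqrt{\frac{2\log(2E/\delta)}{n}}=\widetilde O(n^{-1/2}).$$
- *For stochastic prices, with $\delta=2E/n$ and $s=O(n^{-1/3})$,*
$$\epsilon=\frac{2(E+1)T}{B}\Big(h\sqrt{\frac{\log n}{n}}+(1+hM)\,m_K\,s\Big)=\widetilde O(n^{-1/3}).$$
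*If $s=O(n^{-1/2})$, this improves to $\widetilde O(n^{-1/2})$.*

*Proof.* Condition on samples for which the conclusion of Theorem 5 holds. Apply Lemma 7 with $c=1/(1+\epsilon)\ge1-\epsilon$, and use $E\le E\sqrt\tau=T/\sqrt\tau=\sqrt{ET}$. ∎

As in [8], the $\widetilde O$ bounds on $\epsilon$ display only the dependence on $n$. For fixed $E$ and $B/T$, the regret is $o(T)$ and the number of samples is polynomial in $1/\epsilon$. Both price models therefore have vanishing regret in the sense of [8].

## A Comparing with the Original Statement

This appendix is not used in the proof. It checks that Theorem 9 contains the Main Theorem of [8].

**Admissible Distributions.** In [8], prices either equal a constant (our $\bar p$) or have bounded Lipschitz densities. In addition, each episodic dual
$$\tau\,\mathbb E\big(v-(1+\mu)p\big)^++\mu B_e,$$
where $B_e$ is the episode budget, must be thrice differentiable and strongly convex. Its derivative is $B_e-\tau G_e(\mu)$. Hence $G_e$ is continuous, and by (1) our $\mu^\star$ is the dual minimizer used in [8]. Ties then have probability zero in the rounds counted in (3), so the tie-breaking rule does not matter.

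**The Constant in the Regret.** Our constant depends on $h$, $\bar\mu$, $\bar\mu-\mu^\star$ and $\kappa$, none of which depends on the samples. Admissibility bounds $\kappa$ as follows. Strong convexity cannot hold on all of $[0,\infty)$, since $G_e$ is bounded, so it refers to the range $[0,\bar\mu]$ of the multiplier. If its modulus is $\sigma$ per round, then
$$\rho_e\ge G_e(\mu^\star)-G_e(\bar\mu)\ge\sigma(\bar\mu-\mu^\star),\qquad\text{so}\qquad\kappa\le\frac{h}{\sigma(\bar\mu-\mu^\star)}.$$

**The Cap on the Multiplier.** The customary choice $\bar\mu\ge h/\rho$ always meets our condition. Indeed, $G(\mu)\le h/(1+\mu)$ gives $\mu^\star\le(h/\rho-1)^+$, and so $\bar\mu-\mu^\star\ge\min\{1,\bar\mu\}$. With this choice, the constant for admissible distributions depends only on $h$, $\bar\mu$ and $\sigma$.

Some condition on $\bar\mu$ is unavoidable. Take $E=1$, price $1$, values uniform on $[0,3]$ and $B=T/3$, so that $\mu^\star=1$. If $\bar\mu<1$, each purchase has expected utility at most $1+\bar\mu/2$. The benchmark earns $3/2-o(1)$ per unit of budget, so the regret is linear for small $\epsilon$.

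**Conventions in the Algorithm.**

- We read the episode counters $\lceil t/E\rceil$ and $t\bmod E$ in the pseudocode of [8] as $\lceil t/\tau\rceil$ and $t\bmod\tau$, and $\eta=O(\tau^{-1/2})$ as $\eta=\Theta(\tau^{-1/2})$.
- We define $\widehat\mu$ as an infimum, because the minimum need not exist for constant prices.
- The padding in [8] is $E+1$ times the error bound for the spend functions. For constant prices this is exactly our $(E+1)\gamma$. For stochastic prices it is $(E+1)\,\widetilde O(n^{-1/3})$ with an unspecified constant, and Theorem 9 allows any value from $(E+1)\gamma$ upward.
- The bid in [8] is also capped by the remaining campaign budget. That cap is redundant because $\tau(r_1+\dots+r_e)\le B$.
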